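\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1:}}

\begin{document}
\title{A two-thirds law for adaptive step sizes\\ in the inexact gradient projection method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far step sizes alone can improve the $\mathcal O(1/N)$ rate of the gradient projection method when projections have a fixed relative error tolerance $\gamma<1$. The objective is convex with Lipschitz gradient, the number $N$ of iterations is known, and the worst case is taken over all dimensions and all admissible projections. For rules that choose each step adaptively and accept or reject the projected point, the optimal convergence exponent exceeds one by an amount of order $(1-\gamma)^{2/3}$, up to the cube root of a logarithm. The lower bound on the error holds even for rules that know the whole problem. For predetermined steps, the excess has order $1-\gamma$. For monotone rules, including Armijo's search, the rate $1/N$ cannot be improved at any $\gamma\in(0,1)$.
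\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:P}
\min\{f(x):~x\in C\},
\end{equation}
where $C\subseteq\R^n$ is closed and convex, and $f:\R^n\to\R$ is convex with $L$-Lipschitz gradient. We assume that a solution $x^*$ exists and write $f^*=f(x^*)$.

Aguiar, Ferreira and Prudente \cite{AFP} introduced a gradient projection method, called GInexPM, in which the projection only has to satisfy its variational inequality up to a relative error. Their tolerance has three terms. Two of them must be summable along the iterations. The third is $\gamma$ times the squared displacement. It may be kept at a fixed $\gamma<1/2$, and it is the one studied here. They prove the rate $\mathcal O(1/N)$ for constant steps below $(1-2\gamma)/L$ and for Armijo's search. Their constant-step experiments favor $\gamma=0$, because a larger tolerance forces a shorter step. We ask what the tolerance costs when the step sizes are not restricted.

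For exact projections, occasional long steps improve the rate. The silver schedule of Altschuler and Parrilo \cite{AP} has error $\mathcal O(N^{-\log_2(1+\sqrt2)})$, and Bok and Altschuler \cite{BA} extended this bound to constrained problems. After the first lower bound of Ma and Chen \cite{MC} that is specific to step size schedules, Ye and Liu \cite{YL} and Jeong and Hong \cite{JH} proved that this exponent is optimal for predetermined steps. Adaptive steps do better on unconstrained problems \cite{Ad}. The constructions in \cite{MC,YL} depend on the whole schedule, so they do not apply to adaptive rules. For those rules, the best lower bound in the literature known to us is the general bound $\Omega(N^{-2})$ of \cite{Nes}. As for errors, momentum methods keep their rate under suitable relative criteria \cite{BGK}, whereas the computations in \cite{VG} show that the silver schedule is sensitive to relative gradient errors.

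\textit{Contributions:} For $\gamma\in[0,1)$, put
\[
\beta:=1-\gamma,\qquad \lambda:=1+\ln(1/\beta).
\]
Let $p_{\rm ad}(\gamma)$ be the optimal exponent in worst-case bounds $\mathcal O(N^{-p})$ for rules that choose steps adaptively and accept or reject each projected point. Let $p_{\rm pre}(\gamma)$ be the optimal exponent for predetermined steps. Section~\ref{sec:rules} gives the precise definitions. We prove that, for absolute constants $c_1,c_2>0$,
\begin{equation}\label{eq:main}
c_1\frac{\beta^{2/3}}{\lambda^{1/3}}\le p_{\rm ad}(\gamma)-1\le c_2\,\beta^{2/3},
\qquad\qquad
c_1\beta\le p_{\rm pre}(\gamma)-1\le c_2\,\beta .
\end{equation}
The first pair of inequalities is the main result. Its right side comes from one problem on the nonnegative orthant, for each $N$, that is hard for every adaptive rule, even a rule that knows $f$ and $C$. Its left side is attained by an explicit rule that uses only values and gradients of $f$. Thus, as $\gamma\to1$, adaptivity multiplies the gain in the exponent by $\beta^{-1/3+o(1)}$. Finally, for every $\gamma\in(0,1)$, no rule that keeps $f$ nonincreasing can improve the order $1/N$. In particular, the Armijo bound of \cite{AFP} has optimal order for any choice of trial steps.

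The exponent $2/3$ arises as follows. If the gradient has just turned away from the boundary of $C$, an inexact projection can lengthen a step by a factor of order $1/\beta$. The resulting displacement can be used to prepare the next turn. Against a known schedule, one turn is enough, and it can be delayed by $m\approx1/\beta$ step lengths. Against an adaptive rule, a turn must be available at each of $m$ possible times. These $m$ preparations share the squared displacement, which gives $m^3\approx1/\beta^2$. Conversely, we show that every turn dissipates speed, so among enough trial times one is safe for a long step.

Several ideas come from earlier work. Passing a displacement to unused coordinates at long steps is due to \cite{MC}. One-sided Huber components and a turn of the gradient just before a long step appear in \cite[Section 2]{YL} and the works discussed there. Recursive insertion of long steps comes from \cite{AP}. Our inequality \eqref{eq:move} is a discrete evolution variational inequality in the sense of \cite{AGS}. Lemma~\ref{le:cool} is related to the last-iterate arguments of \cite{SZ,JNN}.

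\textit{Content of the paper:} Section~\ref{sec:prel} contains the definitions and basic inequalities. Adaptive rules are treated in Section~\ref{sec:ad}, with the lower bound in Section~\ref{sec:lower} and the accelerated rule in Section~\ref{sec:upper}. Section~\ref{sec:pre} deals with predetermined steps and completes the proof of \eqref{eq:main}. Section~\ref{sec:armijo} concerns Armijo's search, and Section~\ref{sec:concl} states what remains open.

\section{Preliminaries}\label{sec:prel}

Norms are Euclidean. After dividing $f$ by $L$ and multiplying the step sizes by $L$, \emph{we assume throughout that $L=1$}. Hence
\begin{equation}\label{eq:desc}
0\le f(y)-f(x)-\ip{\nabla f(x)}{y-x}\le\tfrac12\|y-x\|^2,\qquad\forall~x,y\in\R^n.
\end{equation}

\subsection{Inexact projection}

The following is \cite[Definition 2]{AFP} with forcing parameters $(0,0,\gamma)$.

\begin{definition}
For $x\in C$ and $v\in\R^n$, the set of \emph{feasible inexact projections} of $v$ relative to $x$ is
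\[
\mathcal P_C(\gamma,x,v):=\big\{w\in C:~\ip{v-w}{y-w}\le\gamma\|w-x\|^2,\ \ \forall~y\in C\big\}.
\]
\end{definition}

This set contains the exact projection. The next lemma describes one step of arbitrary size.

\begin{lemma}\label{le:step}
Let $x\in C$, $\alpha\ge0$ and $w\in\mathcal P_C(\gamma,x,x-\alpha\nabla f(x))$. Put
\begin{equation}\label{eq:dE}
d:=x-w,\qquad E:=\alpha\ip{\nabla f(x)}{d}.
\end{equation}
Then, for all $y\in C$:
\begin{itemize}
\item[(a)] $\beta\|d\|^2\le E$ and $\ip{d}{y-x}\le E+\alpha[f(y)-f(x)]$;
\item[(b)] $\|w-y\|^2+2\alpha[f(x)-f(y)]\le\|x-y\|^2+2E/\beta$;
\item[(c)] $\|w-y\|^2+2\alpha[f(w)-f(y)]\le\|x-y\|^2+(1-2\beta+\alpha)\|d\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The definition reads $\ip{d-\alpha\nabla f(x)}{y-x+d}\le\gamma\|d\|^2$. By convexity,
\[
\ip{d}{y-x}+\beta\|d\|^2\le E+\alpha[f(y)-f(x)].
\]
This gives (a), where the first inequality is the case $y=x$. Expanding $\|w-y\|^2$, we also get
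\[
\|w-y\|^2+2\alpha[f(x)-f(y)]\le\|x-y\|^2+2E+(1-2\beta)\|d\|^2 .
\]
Item (b) follows from $(1-2\beta)\|d\|^2\le2(1-\beta)E/\beta$. Item (c) follows from the bound $\alpha[f(w)-f(x)]\le-E+\alpha\|d\|^2/2$ given by \eqref{eq:desc}.
\end{proof}

On the orthant, admissibility can be checked by adding one term for each coordinate.

\begin{lemma}\label{le:orth}
Let $C=\R^n_+$, $x\in C$, and $w_i\ge\max\{v_i,0\}$ for all $i$. Define the \emph{excess} of coordinate $i$ as $(w_i-v_i)w_i-\gamma(w_i-x_i)^2$. If the sum of the excesses is nonpositive, then $w\in\mathcal P_C(\gamma,x,v)$. The excess is nonpositive if $w_i=\max\{v_i,0\}$, and it equals $\beta w_i^2$ if $x_i=v_i=0$.
\end{lemma}

\begin{proof}
Since $v-w\le0$, we have $\ip{v-w}{y-w}\le\ip{w-v}{w}$ for all $y\ge0$. The other statements follow by substitution.
\end{proof}

\subsection{Step size rules}\label{sec:rules}

Both algorithms of \cite{AFP}, with the above tolerance, are instances of the following scheme.

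\begin{algo}[GInexPM with general step sizes]\label{alg:gen}\leavevmode
\step{0} Take $x^0\in C$ and a number $N\ge1$ of iterations. Set $k=0$.
\step{1} Choose $\alpha_k\ge0$ and receive some $w^k\in\mathcal P_C(\gamma,x^k,x^k-\alpha_k\nabla f(x^k))$.
\step{2} Choose $\tau_k\in[0,1]$ and set $x^{k+1}=x^k+\tau_k(w^k-x^k)$. Increase $k$ by one, and return to Step~1 if $k<N$.
\end{algo}

We distinguish three classes of rules.
\begin{itemize}
\item A rule is \emph{adaptive} if $\tau_k\in\{0,1\}$, so that each projected point is accepted or rejected. Its choices may depend on $f$, $C$, $\gamma$, $N$ and all points received so far. This class contains spectral steps, and monotone or nonmonotone backtracking along the projection arc.
\item A rule is \emph{predetermined} if $\tau_k=1$ and $\alpha_0,\dots,\alpha_{N-1}$ depend only on $\gamma$ and $N$.
\item A rule is \emph{monotone} if $f(x^{k+1})\le f(x^k)$ for all $k$. Any $\tau_k\in[0,1]$ is allowed.
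\end{itemize}

\begin{definition}
The exponent $p_{\rm ad}(\gamma)$ is the supremum of the numbers $p$ with the following property. There is a constant $K$ and, for each $N$, an adaptive rule such that
\[
f(x^N)-f^*\le K\|x^0-x^*\|^2N^{-p}
\]
for all problems \eqref{eq:P} in all dimensions, all $x^0\in C$, and all choices of $w^k$ in Step~1. The exponent $p_{\rm pre}(\gamma)$ is defined in the same way with predetermined rules.
\end{definition}

By \cite[Theorem 2.1.7]{Nes}, for each $N$ there are a convex quadratic with $L=1$ and a point $x^0\ne x^*$ such that $f(x^N)-f^*\ge3\|x^0-x^*\|^2/(32(N+1)^2)$ whenever each $x^k-x^0$ lies in the span of the earlier gradients. Taking $C=\R^n$ and exact projections, we obtain
\begin{equation}\label{eq:two}
p_{\rm pre}(\gamma)\le p_{\rm ad}(\gamma)\le2 .
\end{equation}

\section{GInexPM employing adaptive step sizes}\label{sec:ad}

\subsection{Lower complexity bound}\label{sec:lower}

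The hard function is a sum of functions of two variables. Given $\ell\ge1$ and $\rho>0$, define $H$ by $H(0)=0$ and $H'(t)=\min\{\rho,\max\{t,0\}\}$, and put
\[
\Phi_{\ell,\rho}(r,s):=\tfrac12H(r+s-2\ell\rho)+\tfrac12H(r-s).
\]
This function is convex and nonnegative, and it vanishes at the origin together with its gradient. Its gradient is $1$-Lipschitz, because $(1,1)$ and $(1,-1)$ are orthogonal and have squared norm two.

We call a pair $(r,s)\in\R^2_+$ carrying this function a \emph{timer} of scale $\ell$ and slope $\rho$. To \emph{set it to delay} $i\in\{0,1,\dots\}$ is to place it at $((i+2)\ell\rho,0)$. The next lemma shows that, after this delay, the timer is near the face $s=0$ and is being pushed away from it.

\begin{lemma}\label{le:timer}
Set a timer to delay $i$ and apply exact gradient projection steps on $\R^2_+$ whose sizes add up to $t\in[i\ell,(i+1)\ell]$. Then, at the resulting point,
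\begin{equation}\label{eq:ready}
s\le\ell\rho,\qquad \partial_s\Phi_{\ell,\rho}\le-\rho/4,\qquad \Phi_{\ell,\rho}\ge\ell\rho^2/4 .
\end{equation}
Moreover, suppose that $\beta\le1/4$ and that a step $\alpha\ge8\ell$ is taken from this point. Then the coordinate $s$ has a value allowed in Lemma~\ref{le:orth} whose excess is at most $-\ell^2\rho^2/(4\beta)$.
\end{lemma}

\begin{proof}
Put $y=r+s$ and $z=r-s$. An unprojected step of size $\alpha$ subtracts $\alpha H'(y-2\ell\rho)$ from $y$ and $\alpha H'(z)$ from $z$. By induction, after steps of total size $t'\le t$,
\[
y\ge z=(i+2)\ell\rho-t'\rho\ge\ell\rho\ge\rho .
\]
Hence $r,s\ge0$ and the projections have no effect. At the end, $\ell\rho\le z\le2\ell\rho$.

We claim that $y\le2\ell\rho+\rho/2$ at the end. Otherwise, since $y$ never increases, $H'(y-2\ell\rho)>\rho/2$ at all iterates, so $2y-z$ never increases. The equality $y=z$ is preserved by every step that starts with $y\ge2\ell\rho+\rho$. Thus some iterate has $y=z<2\ell\rho+\rho$. At the end we then have $2y\le z+2\ell\rho+\rho\le4\ell\rho+\rho$, a contradiction.

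The claim gives $s=(y-z)/2\le\ell\rho$ and $\partial_s\Phi_{\ell,\rho}\le\frac12(\rho/2-\rho)$. Also, $\Phi_{\ell,\rho}\ge\frac12H(\ell\rho)\ge\ell\rho^2/4$. This proves \eqref{eq:ready}.

For the last statement, put $B=-\alpha\,\partial_s\Phi_{\ell,\rho}\ge2\ell\rho\ge2s$. The unprojected value of the coordinate is $s+B$. Choose the value $s+U$ with $U=B/(4\beta)\ge B$. Its excess is
\[
(U-B)(s+U)-\gamma U^2\le\beta U^2-\frac{BU}{2}=-\frac{B^2}{16\beta}\le-\frac{\ell^2\rho^2}{4\beta}.\qedhere
\]
\end{proof}

We use this negative excess to set new timers.

\begin{theorem}\label{th:lower}
Let $m\ge64$ be an integer with $160\,m^3\beta^2\le1$, and let $N\ge1$. There are a problem \eqref{eq:P} with $C=\R^n_+$, $n=\mathcal O(mN^2\ln(2N))$ and $x^*=0$, a point $x^0\in C$ with $\|x^0\|\le1$, and a way of choosing each $w^k$ from $\alpha_k$ and the earlier iterations, such that every adaptive rule satisfies
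\begin{equation}\label{eq:lower}
f(x^k)-f^*\ge\frac{1}{960\,m^3\,(8N)^{1+40/m}\log_2(8N)}
\end{equation}
for all $k\le N$.
\end{theorem}

\begin{proof}
\emph{The problem.} Let $l_*$ be the least nonnegative integer with $8N(1+16/m)^{l_*}\le2^{l_*}$. Since $m\ge64$, we have $1/(1-\log_2(1+16/m))\le1+40/m\le2$. Therefore
\begin{equation}\label{eq:lstar}
2^{l_*}\le2(8N)^{1+40/m},\qquad l_*+1\le3\log_2(8N).
\end{equation}
For $0\le l\le l_*$, define $\rho_l>0$ by $\rho_l^{-2}=10\,m^34^l(l_*+1)$. For each integer triple $(l,a,j)$ with
\[
0\le l\le l_*,\qquad 0\le a\le N,\qquad -mN\le j\le16N,
\]
take a separate timer of scale $2^l$ and slope $\rho_l2^{-j/m}$. We call $l$ its level, $a$ its generation and $j$ its index. Let $f$ be the sum of the functions of all timers. Then $L=1$, the origin is a solution, and $f^*=0$.

To \emph{start} generation $a$ of level $l$ at index $j$ is to set the timer $(l,a,j+i)$ to delay $i$, for every $i=0,\dots,8N$. Let $\rho'$ be the slope at index $j$, and let $\ell=2^l$. The squared norm of the coordinates so assigned is at most
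\begin{equation}\label{eq:charge}
(\ell\rho')^2\sum_{i\ge0}(i+2)^24^{-i/m}\le\frac{4(\ell\rho')^2}{(1-4^{-1/m})^3}\le10\,m^3(\ell\rho')^2 .
\end{equation}
Here we used $(i+2)^2\le2(i+1)(i+2)$ and $1-4^{-1/m}\ge3/(4m)$. Define $x^0$ by starting generation $0$ of every level at index $0$, with all other timers at the origin. By \eqref{eq:charge}, $\|x^0\|\le1$.

\emph{The projections.} Each level $l$ is handled separately. Call a step \emph{long} for this level if its size is at least $8\ell$, and \emph{short} otherwise. On a short step, all coordinates of the level are projected exactly.

Suppose that the current generation $a$ was started at index $j$, and let $t$ be the sum of the steps accepted since then. All these steps will be short, so $i:=\lfloor t/\ell\rfloor\le8N$. The timer $(l,a,j+i)$ satisfies \eqref{eq:ready}, and we call it the \emph{ready} timer of the level. Denote its slope by $\rho$.

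On a long step, give the coordinate $s$ of the ready timer the value from Lemma~\ref{le:timer}. In the same point $w^k$, start generation $a+1$ at index $j+i-m$, where the slope is $2\rho$. Project the remaining coordinates of the level exactly. The new timers were at the origin, with zero gradient. By Lemma~\ref{le:orth} and \eqref{eq:charge}, the excesses of the level add up to at most
\[
-\frac{\ell^2\rho^2}{4\beta}+40\,\beta m^3\ell^2\rho^2\le0 .
\]
Hence $w^k$ is admissible. If it is accepted, generation $a+1$ becomes current. If it is rejected, nothing changes. Starting indices stay in $[-mN,8N]$, so all the timers required exist.

\emph{The estimate.} Fix $k\le N$. Among the steps accepted before $x^k$, let $n_l$ be the number that are long for level $l$, and let $T_l$ be the sum of those that are short. By construction, the index of the ready timer of level $l$ is at most $2^{-l}T_l-mn_l$.

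We claim that this quantity is at most $1$ for some $l\le l_*$. Otherwise, $2^ln_l\le T_l/m$ for all $l\le l_*$, and so
\[
T_{l+1}\le T_l+16\cdot2^ln_l\le(1+16/m)T_l .
\]
Since $T_0\le8N$, we get $T_{l_*}\le2^{l_*}$. Thus $l_*$ has the claimed property, a contradiction.

At a level given by the claim, the ready timer has slope at least $\rho_l/2$. By \eqref{eq:ready},
\[
f(x^k)\ge\frac{2^l\rho_l^2}{16}\ge\frac{1}{160\,m^32^{l_*}(l_*+1)} .
\]
Together with \eqref{eq:lstar}, this proves \eqref{eq:lower}.
\end{proof}

The proof applies to every sequence of choices. It therefore also covers each realization of a randomized rule.

\subsection{Iteration-complexity bound}\label{sec:upper}

We now construct a rule that nearly matches Theorem~\ref{th:lower}. The first four lemmas hold for any $\eta\in(0,1/100]$, with $\delta:=\eta^2$.

\subsubsection{Moves and long steps}

\begin{definition}
A pair $(x,z)\in C\times C$ is a \emph{move of duration} $t>0$ if
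\begin{equation}\label{eq:move}
\|z-y\|^2+2t[f(z)-f(y)]\le\|x-y\|^2+2\delta[f(x)-f(z)],\qquad\forall~y\in C.
\end{equation}
A \emph{chain} is a sequence $x_0,\dots,x_q$ in which each $(x_{i-1},x_i)$ is a move of some duration $t_i$. Its duration is $S=\sum_it_i$, and its \emph{slack} is $I=\sum_it_i[f(x_i)-f(x_q)]$.
\end{definition}

Taking $y=x$ in \eqref{eq:move} shows that $f(z)\le f(x)$. Hence the slack is nonnegative and does not decrease when a chain is extended. Adding the inequalities of a chain gives
\begin{equation}\label{eq:chain}
\|x_q-y\|^2+2S[f(x_q)-f(y)]+2I\le\|x_0-y\|^2+2\delta[f(x_0)-f(x_q)],\qquad\forall~y\in C.
\end{equation}
In particular, $(x_0,x_q)$ is a move of duration $S$. The next lemma shows that small steps are moves, and that slack can pay for a long step.

\begin{lemma}\label{le:join}
Let $x\in C$, $b>0$ and $w\in\mathcal P_C(\gamma,x,x-b\nabla f(x))$. Define $d$ and $E$ by \eqref{eq:dE} with $\alpha=b$.
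\begin{itemize}
\item[(a)] If $b\le\beta\delta$, then $(x,w)$ is a move of duration $b$.
\item[(b)] Suppose that a chain of duration $T_1$ and slack at least $I$ leads from $x_0$ to $x$, and that a chain of duration $T_2$ leads from $w$ to $z$. Put $T=T_1+b+T_2$. If $4E\le\beta I$ and $T_2\ge T/3$, then $(x_0,z)$ is a move of duration $T$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), Lemma~\ref{le:step}(c) with $y=x$ gives $(2\beta-b)\|d\|^2\le2b[f(x)-f(w)]$. Thus $\|d\|^2\le2\delta[f(x)-f(w)]$. Since $1-2\beta+b\le1$, Lemma~\ref{le:step}(c) now gives \eqref{eq:move}.

For (b), put $J=E/\beta$. Then $\|d\|^2\le J$, and \eqref{eq:desc} gives $f(w)-f(x)\le J/2$. So the second chain satisfies
\[
\|z-y\|^2+2T_2[f(z)-f(y)]\le\|w-y\|^2+2\delta[f(x)-f(z)]+J .
\]
Taking $y=x$ yields $f(z)-f(x)\le J/T_2$. Now add the displayed inequality, Lemma~\ref{le:step}(b), and \eqref{eq:chain} for the first chain. The result is \eqref{eq:move} for $(x_0,z)$ and $T$, with the additional term
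\[
3J-2I+2(T_1+b)[f(z)-f(x)]\le7J-2I\le0
\]
on the right side.
\end{proof}

To estimate $E$, we use a proximal point. It appears only in the analysis. For $z\in C$, define
\[
\hat z:=\arg\min_{y\in C}\Big\{f(y)+\frac{\|y-z\|^2}{2\eta}\Big\},\qquad
g(z):=\frac{z-\hat z}{\eta},\qquad
\mu(z):=\max\Big\{\|g(z)\|^2,\frac{f(z)-f(\hat z)}{8\eta}\Big\}.
\]
One may think of $g(z)$ as the velocity at $z$ and of $\mu(z)$ as the squared speed. The optimality condition is $f(y)\ge f(\hat z)+\ip{g(z)}{y-\hat z}$ for $y\in C$. It implies that, for all $y\in C$,
\begin{gather}
\|\hat z-y\|^2+2\eta[f(\hat z)-f(y)]+\eta^2\|g(z)\|^2\le\|z-y\|^2,\label{eq:prox}\\
f(z)-f(y)\le8\eta\mu(z)+\ip{g(z)}{z-y}.\label{eq:sub}
\end{gather}

\begin{lemma}\label{le:lin}
In the notation of Lemma~\ref{le:join}, if $b\ge1$, then
\[
E\le b\ip{g(x)}{d}+\frac{16\eta b^2\mu(x)}{\beta}+\frac E4 .
\]
\end{lemma}

\begin{proof}
Put $\theta=\beta/(2b)\le1$ and $y=x-\theta d\in C$. By \eqref{eq:desc} and \eqref{eq:sub},
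\[
\theta\ip{\nabla f(x)}{d}-\tfrac12\theta^2\|d\|^2\le f(x)-f(y)\le8\eta\mu(x)+\theta\ip{g(x)}{d}.
\]
Multiply by $b/\theta$ and use $\beta\|d\|^2\le E$.
\end{proof}

\subsubsection{Control of the final velocity}

We control $g$ at the end of a chain by making the moves short compared with the remaining duration.

\begin{definition}
Let $S\ge1$, let $P\ge1$ be an integer, and let $h$ be the least integer with $2^{-h}S\le\eta$. An \emph{$(S,P)$-run} is a chain made of stages $j=1,\dots,h+1$. Stage $j$ consists of $Pj^2$ moves of equal duration, and its total duration is $2^{-\min\{j,h\}}S$.
\end{definition}

The duration of the run is $S$. Its last two stages together have duration in $(\eta,2\eta]$.

\begin{lemma}\label{le:cool}
An $(S,4)$-run that ends at $z$ has slack at least $S^2\mu(z)/7$.
\end{lemma}

\begin{proof}
We first prove an estimate for any chain $x_0,\dots,x_q=z$ that ends with a run. Write $g=g(z)$ and
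\[
D_i=f(x_i)-f(\hat z),\qquad S_i=\sum_{j>i}t_j,\qquad \sigma_i=S_i+\eta+2\delta,\qquad
Q_i=\sum_{j>i}t_jD_j+\tfrac12\eta^2\|g\|^2 .
\]
Note that $D_0\ge\dots\ge D_q\ge0$. Adding \eqref{eq:prox} to the inequalities of the moves after $x_i$ gives
\[
\|\hat z-y\|^2+2(S_i+\eta)[f(\hat z)-f(y)]+2Q_i\le\|x_i-y\|^2+2\delta D_i .
\]
The choices $y=\hat z$ and $y=x_i$ yield
\begin{equation}\label{eq:fb}
2Q_i\le\|x_i-\hat z\|^2+2\delta D_i,\qquad
\|x_i-\hat z\|^2+2Q_i\le2(S_i+\eta+\delta)D_i .
\end{equation}
Their sum is $2Q_i\le\sigma_iD_i$. Hence $Q_{i-1}=Q_i+t_iD_i\ge(1+2t_i/\sigma_i)Q_i$. Since $\sigma_{i-1}=\sigma_i+t_i$, this can be written as
\[
\frac{Q_{i-1}}{\sigma_{i-1}^2}\ge\Big(1-\frac{t_i^2}{\sigma_{i-1}^2}\Big)\frac{Q_i}{\sigma_i^2}.
\]
With $\Sigma=\sum_it_i^2/\sigma_{i-1}^2$, we obtain $Q_0/\sigma_0^2\ge(1-\Sigma)Q_i/\sigma_i^2$ for every $i$.

For $i=q$, we have $2Q_q/\sigma_q^2=\|g\|^2/(1+2\eta)^2\ge(1-4\eta)\|g\|^2$. For the index $i$ that precedes the last two stages, $Q_i\ge\eta D_q$ and $\sigma_i\le4\eta$, so $2Q_i/\sigma_i^2\ge D_q/(8\eta)$. Therefore, if $\Sigma\le1$,
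\begin{equation}\label{eq:Q}
2Q_0\ge(1-\Sigma)(1-4\eta)\,\sigma_0^2\,\mu(z).
\end{equation}

For a move in any stage of a run, $\sigma_{i-1}$ is at least the duration of that stage. Thus each run with parameter $P$ contributes at most $\sum_j1/(Pj^2)\le2/P$ to $\Sigma$. For a single run with $P=4$, \eqref{eq:Q} gives $Q_0\ge0.24\,S^2\mu(z)$. Since $S\ge1$ and $\eta\le1/100$, the slack is
\[
Q_0-\tfrac12\eta^2\|g\|^2-SD_q\ge\big(0.24\,S^2-\tfrac12\eta^2-8\eta S\big)\mu(z)\ge S^2\mu(z)/7.\qedhere
\]
\end{proof}

The next lemma says that the mean velocity can differ from the initial velocity only if speed is lost.

\begin{lemma}\label{le:turn}
Suppose that one run, or two consecutive runs, with $P\ge4/\eta$ and total duration $S$ lead from $x$ to $z$. Then, with $S'=S+\eta+\delta$,
\[
\Big\|\frac{x-\hat z}{S'}-g(x)\Big\|^2\le(1+16\eta)\mu(x)-(1-5\eta)\mu(z).
\]
\end{lemma}

\begin{proof}
We keep the notation of the previous proof. Now $\Sigma\le4/P\le\eta$, so \eqref{eq:Q} gives $2Q_0\ge(1-5\eta)S'^2\mu(z)$. By \eqref{eq:sub}, $D_0\le8\eta\mu(x)+\ip{g(x)}{x-\hat z}$. Insert both bounds in the second inequality of \eqref{eq:fb} with $i=0$, and complete the square:
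\[
\|x-\hat z-S'g(x)\|^2\le S'^2\|g(x)\|^2+16\eta S'\mu(x)-(1-5\eta)S'^2\mu(z).
\]
Divide by $S'^2$ and use $S'\ge1$.
\end{proof}

\subsubsection{The accelerated rule}

Note that $\lambda\ge1$ and $\lambda\beta\le1$. For the rest of this section, fix
\[
M:=\big\lceil50(\lambda\beta)^{-2/3}\big\rceil,\qquad \eta:=\frac1{100M}.
\]
The following procedure takes a starting point and a number $T>0$. Its threshold $T_*\ge8\lambda M$ depends only on $\beta$ and is specified in the proof of Lemma~\ref{le:count}. Every move of a run is produced by a recursive call.

\begin{algo}[Procedure for a move of duration $T$]\label{alg:move}\leavevmode
\step{0} If $T\le T_*$, accept $\lceil T/(\beta\delta)\rceil$ equal steps whose sizes add up to $T$, and stop. Otherwise, set $b=T/(8\lambda M)$.
\step{1} Perform a $(T/3,4)$-run. Record its slack $I$.
\step{2} Perform $M$ consecutive $(2b,400M)$-runs. After each of the first $M-1$ runs, unless a trial has already been accepted in this step, make the following \emph{trial}. At the current point $x$, request a projection $w$ with step size $b$, and accept it if and only if
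\begin{equation}\label{eq:test}
4b\ip{\nabla f(x)}{x-w}\le\beta I .
\end{equation}
\step{3} Call the procedure with duration $2T/3-(2M+1)b$, and stop.
\end{algo}

The duration in Step~3 lies in $[T/3,2T/3]$. All recursive calls have duration at most $2T/3$, so the recursion ends. Their durations add up to $T-b$, and the remaining duration $b$ is gained in one iteration. The main point is that some trial is always accepted.

\begin{lemma}\label{le:accept}
For every starting point in $C$ and all admissible projections, Algorithm~\ref{alg:move} produces a move of duration $T$.
\end{lemma}

\begin{proof}
For $T\le T_*$, use Lemma~\ref{le:join}(a) and \eqref{eq:chain}. Let $T>T_*$, so that $b\ge1$, and assume by induction that the recursive calls produce moves. If a trial is accepted, Lemma~\ref{le:join}(b) gives the result. Suppose, for a contradiction, that all trials are rejected.

Let $z_0$ be the end of Step~1, and let $z_1,\dots,z_M$ be the ends of the runs in Step~2. Write $g_j=g(z_j)$ and $\mu_j=\mu(z_j)$. Lemma~\ref{le:turn} implies $\mu_j\le(1+23\eta)\mu_{j-1}$. Since $23\eta M=0.23$, all $\mu_j$ are at most $\bar\mu:=2\mu_0$. The numbers
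\[
\Delta_j:=\mu_{j-1}-\mu_j+23\eta\bar\mu,\qquad j=1,\dots,M,
\]
are therefore nonnegative, and their sum is at most $\bar\mu$. Hence there is $j\in\{1,\dots,M-1\}$ with
\[
\Delta_j+\Delta_{j+1}\le\phi^2,\qquad\text{where }\phi:=2\sqrt{\bar\mu/M}.
\]

Apply Lemma~\ref{le:turn} to each pair $(z_i,z_{i'})$ with $j-1\le i<i'\le j+1$. Its right side is at most $\phi^2$ in all three cases. With $S=2b(i'-i)$, we get
\[
\|z_i-z_{i'}-Sg_i\|\le S'\phi+\eta\|g_{i'}\|+(\eta+\delta)\|g_i\|\le2S\phi .
\]
Put $v=(z_{j-1}-z_j)/(2b)$ and $v'=(z_j-z_{j+1})/(2b)$. The three inequalities read
\[
\|v-g_{j-1}\|\le2\phi,\qquad\|v'-g_j\|\le2\phi,\qquad\|\tfrac12(v+v')-g_{j-1}\|\le2\phi .
\]
The first and third give $\|v-v'\|\le8\phi$. With the second, we conclude that
\begin{equation}\label{eq:straight}
\|v-g_j\|\le10\phi .
\end{equation}
Also, by \eqref{eq:sub} and $M\ge50$,
\[
f(z_{j-1})-f(z_j)\le8\eta\bar\mu+2b\sqrt{\bar\mu}\,\big(\sqrt{\bar\mu}+2\phi\big)\le4b\bar\mu .
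\]

Consider the trial at $x=z_j$, with $d$ and $E$ as in \eqref{eq:dE}. The earlier point $z_{j-1}$ is feasible, so it can be used as $y$ in Lemma~\ref{le:step}(a). This gives
\[
b\ip{v}{d}=\tfrac12\ip{d}{z_{j-1}-z_j}\le E/2+2b^2\bar\mu .
\]
By \eqref{eq:straight} and $\beta\|d\|^2\le E$,
\[
b\ip{g_j-v}{d}\le10b\phi\sqrt{E/\beta}\le\frac E8+\frac{800\,b^2\bar\mu}{M\beta}.
\]
Inserting these two bounds in Lemma~\ref{le:lin}, we obtain $E/8\le b^2\bar\mu\,(2+801/(M\beta))$. The choice of $M$ ensures that $\lambda^2M^2\beta\ge50^2$ and $\lambda^2M^3\beta^2\ge50^3$. Therefore
\[
\frac{4E}{\beta}\le T^2\mu_0\Big(\frac{2}{\lambda^2M^2\beta}+\frac{801}{\lambda^2M^3\beta^2}\Big)\le\frac{T^2\mu_0}{63}\le I,
\]
where the last inequality is Lemma~\ref{le:cool}. So \eqref{eq:test} holds at $z_j$, a contradiction.
\end{proof}

It remains to count the iterations, including the rejected ones.

\begin{lemma}\label{le:count}
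There is an absolute constant $c_3\ge1$ with the following property. Put $\kappa=1/(16c_3\lambda M)$. For suitable $T_*$ and $A\ge1$ depending only on $\beta$, Algorithm~\ref{alg:move} uses at most $AT^{1-\kappa}+1$ iterations, for every $T>0$.
\end{lemma}

\begin{proof}
Let $t_i$ be the durations of the recursive calls made directly by a call with $T>T_*$. For $0<\kappa\le\kappa_0\le1/2$, convexity in the exponent gives
\[
(T/t_i)^\kappa\le1+(\kappa/\kappa_0)(T/t_i)^{\kappa_0}.
\]
Stage $j$ of an $(S,P)$-run has duration at most $2^{1-j}S$, and its moves have duration at least $2^{-j}S/(Pj^2)$. Thus the moves of this run satisfy
\[
\sum_it_i(T/t_i)^{\kappa_0}\le S(PT/S)^{\kappa_0}\sum_{j\ge1}2^{1-j}\,2^{j/2}j\le17\,S\,(PT/S)^{\kappa_0}.
\]

For Steps~1 and~3, take $\kappa_0=1/2$. Their contribution to $\sum_it_i(T/t_i)^\kappa$ exceeds their duration by at most $42\kappa T$. For Step~2, take $\kappa_0=1/(2\lambda)$. The total duration of its runs is $T/(4\lambda)$, and $PT/S=1600\lambda M^2\le1600\cdot51^2e^{2\lambda}$. So $(PT/S)^{\kappa_0}$ is bounded by an absolute constant, and the contribution exceeds the duration by at most an absolute multiple of $\kappa T$. Hence there is an absolute constant $c_3\ge1$ such that, for all $\kappa\le1/(2\lambda)$,
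\begin{equation}\label{eq:cost}
\sum_it_i(T/t_i)^\kappa\le T-b+c_3\kappa T .
\end{equation}
For the stated $\kappa$, the right side equals $T-b/2$.

For fixed $\beta$, the number of direct calls plus the number of trials is $\mathcal O(\ln^3T)$. Choose $T_*\ge8\lambda M$ so that this number is at most $b/(2\sqrt T)$ whenever $T>T_*$. Put $A=T_*^\kappa/(\beta\delta)$. The claimed bound holds for $T\le T_*$ by Step~0. For $T>T_*$, induction bounds the number of iterations by
\[
A\sum_it_i^{1-\kappa}+\frac{b}{2\sqrt T}\le AT^{-\kappa}\Big(T-\frac b2\Big)+\frac{b}{2\sqrt T}\le AT^{1-\kappa}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:upper}
There is an absolute constant $c>0$ such that, for every $\gamma\in[0,1)$ and $N\ge1$, some adaptive rule satisfies
\[
f(x^N)-f^*\le K(\gamma)\,\|x^0-x^*\|^2\,N^{-1-c\,\beta^{2/3}\lambda^{-1/3}}
\]
on every problem \eqref{eq:P} and for all admissible projections. Here $K(\gamma)$ depends only on $\gamma$. The rule uses only $\gamma$, $N$, the points received, and the values and gradients of $f$ at the iterates.
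\end{theorem}

\begin{proof}
First accept one step with $\alpha_0=\beta$. Put $R=\|x^0-x^*\|$ and $R_1=\|x^1-x^*\|$. By Lemma~\ref{le:step}(c),
\[
R_1^2+2\beta[f(x^1)-f^*]\le R^2+(1-\beta)(R+R_1)^2 .
\]
Since $(R+R_1)^2\le(1+\beta)R_1^2+(1+1/\beta)R^2$, it follows that
\[
\beta^2R_1^2+2\beta[f(x^1)-f^*]\le2R^2/\beta .
\]
Unused iterations can be filled with $\alpha_k=0$, which forces $w^k=x^k$ by Lemma~\ref{le:step}(a). This settles the cases $N\le2$.

For $N\ge3$, run Algorithm~\ref{alg:move} from $x^1$ with $T=((N-2)/A)^{1/(1-\kappa)}$. By Lemma~\ref{le:count}, at most $N$ iterations are used in total. Lemma~\ref{le:accept} and \eqref{eq:move} with $y=x^*$ give
\[
2T[f(x^N)-f^*]\le R_1^2+2\delta[f(x^1)-f^*]\le2R^2/\beta^3 .
\]
Finally, $T\ge(3A)^{-2}N^{1+\kappa}$, and $\lambda M\le51\lambda^{1/3}\beta^{-2/3}$ gives $\kappa\ge\beta^{2/3}\lambda^{-1/3}/(816c_3)$.
\end{proof}

\section{GInexPM employing predetermined step sizes}\label{sec:pre}

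Both constructions simplify when the schedule is fixed in advance.

\begin{theorem}\label{th:pre}
Let $\gamma\in[0,1)$ and $N\ge1$.
\begin{itemize}
\item[(a)] Let $m\ge64$ be an integer with $8m\beta\le1$. For every predetermined rule, there are a problem \eqref{eq:P}, a point $x^0$ with $\|x^0-x^*\|\le1$, and admissible projections for which \eqref{eq:lower} holds with $k=N$.
\item[(b)] Some predetermined rule satisfies $f(x^N)-f^*\le K(\gamma)\|x^0-x^*\|^2N^{-1-c\beta}$ on every problem \eqref{eq:P} and for all admissible projections. Here $c>0$ is an absolute constant and $K(\gamma)$ depends only on $\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), use the function and starting point defined in the proof of Theorem~\ref{th:lower}, with the present $m$. That proof needs a ready timer only at the long steps and at the final iterate. The schedule determines which timer of a new generation will be needed. Set only this timer, say the one of delay $i$. Since $2^{i/m}\ge1+i/(2m)$, we have $(i+2)2^{-i/m}\le2m$. The excesses of the level therefore add up to at most
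\[
-\frac{\ell^2\rho^2}{4\beta}+\beta\big((i+2)2^{-i/m}\,2\ell\rho\big)^2\le-\frac{\ell^2\rho^2}{4\beta}+16\beta m^2\ell^2\rho^2\le0 .
\]
The projections are again admissible, and the final estimate is unchanged.

For (b), modify Algorithm~\ref{alg:move} by taking $\eta=1/100$, $b=\beta T/30$ and $T_*\ge30/\beta$. Replace Step~2 by one step of size $b$, accepted without a test, and use duration $2T/3-b$ in Step~3. The resulting rule is predetermined.

Let $x$ be the end of Step~1. We have $b\ip{g(x)}{d}\le b\sqrt{\mu(x)E/\beta}\le E/4+b^2\mu(x)/\beta$. Lemmas~\ref{le:lin} and~\ref{le:cool} then give
\[
\frac{4E}{\beta}\le\frac{10\,b^2\mu(x)}{\beta^2}=\frac{T^2\mu(x)}{90}\le I .
\]
By Lemma~\ref{le:join} and induction, the procedure produces a move of duration $T$. Only Steps~1 and~3 make recursive calls, so \eqref{eq:cost} holds with $42$ in place of $c_3$, for all $\kappa\le1/2$. Take $\kappa=\beta/2520$, which makes its right side equal to $T-b/2$. The rest of the proof of Lemma~\ref{le:count}, and the proof of Theorem~\ref{th:upper}, apply with this $\kappa$.
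\end{proof}

\begin{corollary}
The inequalities \eqref{eq:main} hold for all $\gamma\in[0,1)$.
\end{corollary}

\begin{proof}
The left sides follow from Theorems~\ref{th:upper} and~\ref{th:pre}(b). For the right sides, take $m=\lfloor(160\beta^2)^{-1/3}\rfloor$ in Theorem~\ref{th:lower} and $m=\lfloor1/(8\beta)\rfloor$ in Theorem~\ref{th:pre}(a). If $m\ge64$, the corresponding exponent is at most $1+40/m$. Otherwise, $\beta$ is bounded below by an absolute constant, and \eqref{eq:two} suffices.
\end{proof}

\section{GInexPM employing Armijo's step size rule}\label{sec:armijo}

The long steps in Algorithm~\ref{alg:move} may increase $f$. We show that every accelerated rule must allow increases as soon as $\gamma>0$.

\begin{theorem}\label{th:armijo}
Let $\gamma\in(0,1)$ and $N\ge1$. There are a problem \eqref{eq:P} with quadratic $f$ and polyhedral $C\subset\R^{2N+1}$, a point $x^0$ with $\|x^0-x^*\|=1$, and a way of choosing the projections such that every monotone rule satisfies
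\[
f(x^N)-f^*\ge\min\Big\{\frac18,\ \frac{\gamma}{96(1-\gamma)N}\Big\}.
\]
\end{theorem}

\begin{proof}
Put $\nu=\min\{1,\gamma/(12\beta N)\}$ and define
\[
f=\frac\nu2\,t^2+\frac14\sum_{k=0}^{N-1}(r_k+s_k)^2,\qquad C=\{(t,r,s):~s\ge0\}.
\]
Then $L=1$, $x^*=0$ is a solution, and $f^*=0$. Start at $t=1$, $r=s=0$.

At iteration $k$, let $\bar w$ be the exact projection of $v=x^k-\alpha_k\nabla f(x^k)$. The pair $(r_k,s_k)$ is still zero in $x^k$, $v$ and $\bar w$. Obtain $w^k$ from $\bar w$ by changing $s_k$ to $\omega:=\sqrt{\gamma/\beta}\,\|\bar w-x^k\|$. This choice is admissible because, for all $y\in C$,
\[
\ip{v-w^k}{y-w^k}\le\ip{v-\bar w}{y-\bar w}+\omega^2\le\omega^2=\gamma\|w^k-x^k\|^2 .
\]

The partial derivatives with respect to $r_i$ and $s_i$ are equal, and $t$ and $r$ are unconstrained. Thus $\|\bar w-x^k\|\ge\alpha_k\|\nabla f(x^k)\|/\sqrt2$. By convexity,
\[
f(x^{k+1})=f\big(x^k+\tau_k(\bar w-x^k)\big)+\frac{\tau_k^2\omega^2}{4}
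\ge f(x^k)-\tau_k\|\nabla f(x^k)\|\,\|\bar w-x^k\|+\frac{\gamma\tau_k^2}{4\beta}\|\bar w-x^k\|^2 .
\]
While $t\neq0$, the gradient is nonzero, so monotonicity forces $\tau_k\alpha_k\le4\sqrt2\,\beta/\gamma\le6\beta/\gamma$. Each iteration therefore multiplies $t$ by $1-\nu\tau_k\alpha_k\ge1-1/(2N)$. Hence $t\ge1/2$ at $x^N$, and $f(x^N)\ge\nu/8$.
\end{proof}

Theorem~\ref{th:armijo} applies to \cite[Algorithm 2]{AFP} with any trial steps, including the spectral steps used in its experiments. It also applies to exact line search along the feasible direction.

\section{Conclusions}\label{sec:concl}

For smooth convex problems, the $\mathcal O(1/N)$ rate of GInexPM can be improved by step sizes alone at every tolerance $\gamma<1$. At positive tolerance, this requires giving up monotonicity. The gain in the exponent has order $1-\gamma$ for predetermined steps. For adaptive accept-or-reject rules, it has order $(1-\gamma)^{2/3}$ up to the factor $\lambda^{1/3}$.

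These estimates describe the dependence on $\gamma$ and do not give the exact exponents. The constants are far from optimized: Theorem~\ref{th:lower} requires $1-\gamma$ to be below about $1.5\cdot10^{-4}$, and for larger values our upper bound on $p_{\rm ad}$ is just \eqref{eq:two}. The hard problems have dimension growing with $N$ and use adversarial projections. We do not know whether the factor $\lambda^{1/3}$ can be removed. Rules that are nonmonotone and also use fractional $\tau_k$ are not covered by our lower bounds.

\end{document}
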